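# Smallest Possible Remainders for Average Regression Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how close any estimator of an average regression functional can come to its asymptotic linear expansion. For the missing data mean and the average treatment effect, we prove a finite sample lower bound on the remainder and on the estimation error. The bound holds for arbitrary classes of regression functions and propensity scores, and for every covariate distribution of the treated. It depends only on metric entropy. It shows that the rate of Robins et al. (2009) for Hölder classes cannot be beaten by any class of the same entropy. If the regression and the log odds range over a common class, uniform $\sqrt n$ consistency forces its entropy to be $O(\varepsilon^{-4})$. Without a propensity model, it forces entropy $O(\varepsilon^{-2})$, the Donsker boundary. For series approximation classes we find the exact order of the minimax remainder, and we show that the usual rate conditions for efficiency are necessary.

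## 1 Introduction

An average regression functional is a continuous linear functional of a conditional mean, such as the average treatment effect under unconfoundedness. All efficient estimators of such a parameter share one asymptotic linear expansion and differ only in their remainders. One would therefore like to know how small the remainder can be.

One line of work designs estimators with small remainders. Suppose $k$ series terms approximate the regression and the Riesz representer with errors $r_\gamma$ and $r_\alpha$. Newey and Robins (2018) obtain, in special cases, a remainder of order

$$r_\alpha r_\gamma+\frac{r_\alpha+r_\gamma}{\sqrt n}+\frac{\sqrt k}{n}.\tag{1.1}$$

Qiu (2020) makes the maximum mean square remainder a finite sample criterion and minimizes a feasible bound on it over balancing weights. That paper finds that doubly robust (DR) estimators seldom do much better. It leaves open a criterion that is minimax in both unknown functions, and it identifies

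$$k/n\to0,\qquad \sqrt n\,r_\alpha r_\gamma\to0,\qquad r_\alpha\to0,\qquad r_\gamma\to0\tag{1.2}$$

as the weakest available conditions for efficiency. These results concern particular families of estimators, so they do not tell us whether (1.1) or (1.2) can be improved.

A second line of work bounds the estimation error from below, one model at a time. Robins et al. (2009), following Birgé and Massart (1995), treat Hölder classes by perturbations with disjoint supports. Other constructions cover sparse models (Cai and Guo, 2017; Bradic et al., 2019), discrete covariates (Zeng et al., 2024), and neighborhoods of black box estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Bonvini et al., 2024). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) allow general classes, and their lower bounds concern the worst class with given error budgets. They do not exclude that some other class, equally large, permits much faster estimation. Mou et al. (2022) give lower bounds for general classes when the propensity score is known, in which case $\sqrt n$ estimation is always possible.

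Estimation of the regression function itself needs no such case by case work, because metric entropy governs the rate (Birgé, 1983; Yang and Barron, 1999). This paper gives an entropy bound for the functional. Let the regression range over a class of radius $\rho$ and the inverse propensity score over a class of radius $s$. Theorem 3.1 shows that accuracy of order $a$ is impossible once a suitable entropy at scale $a$ exceeds a constant times

$$(1+n\rho^2)(1+ns^2).$$

No smoothness, convexity, sparsity or basis is assumed, and no logarithm is lost. To our knowledge this is the first lower bound of its kind for arbitrary classes with an unknown propensity score. It applies to the remainder as well, so it stays informative when $\sqrt n$ estimation is possible.

We draw three conclusions.

1. If the regression and the log odds lie in a class with entropy of order $\varepsilon^{-q}$, every estimator has a remainder of order at least $n^{-4/(4+q)}$. Hölder classes are thus the easiest classes of their size.
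2. Without a propensity model, a Donsker type entropy condition is necessary for $\sqrt n$ estimation, even arbitrarily close to a randomized experiment. Cross fitting and higher order corrections cannot remove it.
3. For series approximation classes, the best choice of $k$ in (1.1) gives the exact minimax order of the remainder, provided $k$ is below $n$ by a logarithmic factor. Conditions (1.2) are necessary for uniform efficiency.

The proof shows that an accurate estimator of the functional, run on many independent samples, can be turned into a procedure that learns the regression function. The idea of replacing one party's random message by many copies comes from communication complexity (Babai and Kimmel, 1997; see also Newman and Szegedy, 1996). We use Kullback–Leibler divergence in place of message length. Jia and Polyanskiy (2025) prove a related square root relation between testing and estimation for orthosymmetric convex sets in the Gaussian sequence model.

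Section 2 sets up the problem and Section 3 states the finite sample bounds. Section 4 treats arbitrary classes, and Section 5 treats series classes. All proofs are in the appendices.

## 2 Framework

### 2.1 Set-up

We observe $n$ independent copies of $(Y,X)$, and $\mathbb E_n$ denotes the sample mean. Let $\gamma_0(x)=\mathbb E[Y|X=x]$ and $e=Y-\gamma_0(X)$. The parameter is $\theta_0=\mathbb E[m(X,\gamma_0)]$, where $m$ is known and linear in its second argument. The Riesz representer $\alpha_0$ satisfies $\mathbb E[m(X,f)]=\mathbb E[\alpha_0(X)f(X)]$ for all square integrable $f$. Put

$$\psi=m(X,\gamma_0)+\alpha_0(X)\{Y-\gamma_0(X)\}.$$

The influence function is $\psi-\theta_0$, so the remainder of an estimator $\hat\theta$ is $\hat\theta-\mathbb E_n\psi$. For a model $\mathcal P$ define

$$\mathrm{Err}_n=\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P}\{\mathbb E(\hat\theta-\theta_0)^2\}^{1/2},\qquad \mathrm{Rem}_n=\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P}\{\mathbb E(\hat\theta-\mathbb E_n\psi)^2\}^{1/2}.$$

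The infima run over all estimators. We say that $\mathcal P$ admits *uniformly efficient* estimation if $\mathrm{Rem}_n=o(n^{-1/2})$.

The criterion of Qiu (2020) conditions on the regressors before maximizing over $\gamma_0$. Its expectation is at least the unconditional maximum. Our lower bounds therefore also apply to its expectation, maximized over $\alpha_0$.

### 2.2 A running example

**Example 2.1 (Missing data and average treatment effect).** We observe covariates $X$, an indicator $T$, and $Y=TY^*$. Given $X$, the outcome $Y^*$ is independent of $T$. The regressors are $(X,T)$ and $\theta_0=\mathbb E[Y^*]$. Write $\gamma(x)=\mathbb E[Y^*|X=x]$ and $\omega(x)=1/\mathbb P\{T=1|X=x\}$. Then $\alpha_0=T\omega(X)$ and

$$\psi=\gamma(X)+T\omega(X)\{Y-\gamma(X)\}.$$

Fix any probability measure $\mu$ on the covariate space. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\|\cdot\|_1$ refers to $L^1(\mu)$. Let $Z_\omega=\int\omega\,d\mu$, and define $\mathbb P_{\gamma,\omega}$ by

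$$X\sim\frac{\omega\,d\mu}{Z_\omega},\qquad \mathbb P\{T=1|X\}=\frac1{\omega(X)},\qquad Y^*|X\sim N(\gamma(X),1).$$

Under this law the treated units have covariate distribution $\mu$, and $\theta_0=\langle\gamma,\omega\rangle/Z_\omega$.

For nonempty classes $\Gamma,\mathcal A\subseteq L^2(\mu)$, we write $\mathrm{Err}_n(\Gamma,\mathcal A)$ and $\mathrm{Rem}_n(\Gamma,\mathcal A)$ for the model $\{\mathbb P_{\gamma,\omega}:\gamma\in\Gamma,\ \omega\in\mathcal A\}$. In this model $\mu$ and the error law are known. The lower bounds carry over to every larger model. They also carry over to the average treatment effect, by setting the untreated outcome to zero.

## 3 Finite sample lower bounds

**Assumption N.** For constants $B\ge2$ and $\rho,s>0$, and functions $\gamma_*,\omega_*\in L^2(\mu)$:

1. $\|\gamma-\gamma_*\|\le\rho$ for all $\gamma\in\Gamma$, and $\|\omega-\omega_*\|\le s$ for all $\omega\in\mathcal A$.
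2. Every $\omega\in\mathcal A\cup\{\omega_*\}$ satisfies $\omega\ge1+1/B$ and $Z_\omega\le B$.
3. Every $\omega\in\mathcal A\cup\{\omega_*\}$ satisfies $\omega\le B$.

N(1) only localizes the problem, since we may pass to subclasses. N(2) and N(3) are overlap conditions.

### 3.1 The product bound

We measure a change in the regression by how strongly it interacts with changes in the weights:

$$\|f\|_{\mathcal A}=\sup_{\omega,\omega'\in\mathcal A}|\langle f,\omega-\omega'\rangle|.$$

**Theorem 3.1.** *Let N(1) and N(2) hold. Suppose $\Gamma$ contains $\gamma_1,\dots,\gamma_M$ with $\|\gamma_j-\gamma_l\|_{\mathcal A}>a>0$ for all $j\ne l$, and*

$$\log M>128\,(1+n\rho^2)(1+B^2ns^2).\tag{3.1}$$

*Then*

$$\mathrm{Err}_n(\Gamma,\mathcal A)\ge\frac a{16B}.$$

*If N(3) also holds, then*

$$\mathrm{Rem}_n(\Gamma,\mathcal A)\ge\frac a{16B}-\frac{B^2(\rho+s)}{\sqrt n}.$$

*Remark 3.1.* The outcomes carry information of order $n\rho^2$ about $\gamma$. The remaining data carry information of order $ns^2$ about $\omega$. Fano's inequality says that $\gamma$ cannot be learned when the entropy exceeds the first quantity. Theorem 3.1 says that $\theta_0$ cannot be learned when the entropy exceeds their product.

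*Remark 3.2.* Suppose both classes contain rescaled copies of the same $e^k$ well separated functions. Then $a\asymp\rho s$. If $n\rho^2\ge1$ and $ns^2\ge1$, condition (3.1) reads $\rho s\lesssim\sqrt k/n$. Hölder classes then give the rate of Robins et al. (2009). Unrestricted neighborhoods give $k=\infty$ for nonatomic $\mu$, which is the product bound $\rho s$ of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

### 3.2 The cost of not knowing the influence function

**Proposition 3.1.** *Let Assumption N hold, let $\kappa\in(0,1]$ and let $n\ge4B^2$. There are $c,C>0$, depending only on $(\kappa,B)$, with the following properties.*

*(i) If $\Gamma$ contains $M$ functions at pairwise $L^2(\mu)$ distance at least $\kappa\rho$, and $\log M\ge C(1+n\rho^2)$, then $\mathrm{Rem}_n(\Gamma,\mathcal A)\ge c\rho/\sqrt n$.*

*(ii) If $\mathcal A$ contains $M$ functions at pairwise $L^2(\mu)$ distance at least $\kappa s$, and $\log M\ge C(1+ns^2)$, then $\mathrm{Rem}_n(\Gamma,\mathcal A)\ge cs/\sqrt n$.*

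An estimator thus pays for the difficulty of estimating each unknown function, even if it never estimates that function explicitly.

## 4 Asymptotic consequences for arbitrary classes

Let $\mathcal F$ be any nonempty class of measurable functions with values in $[-1,1]$. Let $N_2(\varepsilon)$ and $N_1(\varepsilon)$ be its covering numbers in $L^2(\mu)$ and $L^1(\mu)$, using closed balls centered in $\mathcal F$.

### 4.1 A common class for both functions

**Corollary 4.1.** *Let the regression and the log odds of treatment both range over $\mathcal F$, so that $\Gamma=\mathcal F$ and $\mathcal A=\{1+\exp(-f):f\in\mathcal F\}$. Fix $q>0$.*

*(i) If $\mathrm{Rem}_n=O(n^{-4/(4+q)})$, then $\log N_2(\varepsilon)=O(\varepsilon^{-q})$. The same holds with $o$ in place of $O$ on both sides.*

*(ii) If $\log N_2(\varepsilon)\asymp\varepsilon^{-q}$ as $\varepsilon\to0$, then $\mathrm{Rem}_n\gtrsim n^{-4/(4+q)}$.*

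*In particular, $\mathrm{Err}_n=O(n^{-1/2})$ requires $\log N_2(\varepsilon)=O(\varepsilon^{-4})$, and uniform efficiency requires $\log N_2(\varepsilon)=o(\varepsilon^{-4})$.*

For Hölder smoothness $\beta$ in dimension $d$ we have $q=d/\beta$, so $q=4$ is the familiar threshold $\beta=d/4$. The corollary extends this barrier to every class and every $\mu$.

Any known entropy calculation now yields a lower bound. Take $\mu$ uniform on $[0,1]^d$. Bounded convex functions have $q=d/2$ (Guntuboyina and Sen, 2013), so $\sqrt n$ estimation is impossible for $d\ge9$. Coordinatewise monotone functions have $q=2(d-1)$ for $d\ge3$ (Gao and Wellner, 2007). For them uniform efficiency fails at $d=3$, and $\sqrt n$ estimation fails for $d\ge4$.

*Remark 4.1.* Section 5 shows that the exponent $4/(4+q)$ is attained by series classes for $q<4$. For Hölder classes with $q\ge4$ and known $\mu$, it is attained by the second order estimators of Robins et al. (2008). So no better bound can be stated in terms of entropy alone. We do not claim that it is attained by every class. Cross fitted DR estimation with rate optimal first steps gives $n^{-2/(2+q)}$, and in sparse linear models such a product of first step rates is unimprovable (Cai and Guo, 2017; Gu, 2026).

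### 4.2 No model for the weight function

Fix $s\in(0,1]$, however small, and consider two neighborhoods of a randomized experiment:

$$\mathcal A_2=\{\omega\ge2:\|\omega-2\|\le s\},\qquad \mathcal A_\infty=\{\omega:2\le\omega\le2+s\}.$$

The first keeps the efficiency bound uniformly finite. The second also imposes strong overlap.

**Corollary 4.2.**

*(i) If $\mathrm{Err}_n(\mathcal F,\mathcal A_2)=O(n^{-1/2})$, then $\log N_2(\varepsilon)=O(\varepsilon^{-2})$.*

*(ii) If $\mathrm{Err}_n(\mathcal F,\mathcal A_\infty)\to0$, then $N_1(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(iii) If $\log N_1(\varepsilon)\gtrsim\varepsilon^{-q}$ and $\log N_2(\varepsilon)\lesssim\varepsilon^{-q}$ for some $q\ge2$, then $\mathrm{Err}_n(\mathcal F,\mathcal A_\infty)\gtrsim n^{-2/(2+q)}$.*

Minimax balancing weights give $\sqrt n$ consistency without a propensity model under Donsker conditions (Hirshberg and Wager, 2021). Under strong overlap, bracketing entropy $O(\varepsilon^{-q})$ with $q<2$ is enough. Parts (i) and (iii) show that no estimator can move the exponent 2. Part (ii) extends the impossibility result of Robins and Ritov (1997) from the class of all bounded functions to every class that is not totally bounded.

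## 5 The optimal remainder in series space

### 5.1 An estimator that attains (1.1)

This subsection applies to every functional in Section 2.1. Let $p(x)$ be a vector of $k$ basis functions, and put $G=\mathbb E[p(X)p(X)']$ and $\xi_k=\sup_x|p(x)|$, where $|\cdot|$ is the Euclidean norm.

**Assumption U.** For a known constant $B\ge2$:

1. $|\gamma_0|\le B$, $|\alpha_0|\le B$ and $\mathbb E[e^2|X]\le B$. Also $\mathbb E[m(X,f)^2]\le B\,\mathbb E[f(X)^2]$ for all square integrable $f$.
2. The eigenvalues of $G$ lie in $[1/B,B]$.
3. The span of $p$ contains functions bounded by $B$ that are within $r_\gamma$ of $\gamma_0$ and within $r_\alpha$ of $\alpha_0$ in $L^2(\mathbb P)$.
4. With $L=\lceil2B^2\log n\rceil$ and $b=\lfloor n/(6L)\rfloor$, we have $b\ge4B\xi_k^2$.

U(4) asks that $\xi_k^2\log n/n$ be below a constant.

Split the sample into three folds whose sizes differ by at most one. Within a fold, form $2L$ disjoint blocks of size $b$. For vectors $z_i$, compute

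$$c_0=0,\qquad c_j=c_{j-1}+\frac1{Bb}\sum_{i\in\text{block }j}\{z_i-p(X_i)p(X_i)'c_{j-1}\},\qquad \hat c=\frac1L\sum_{j=L+1}^{2L}c_j.\tag{5.1}$$

The function $p'\hat c$ is called $\hat\gamma$ when $z_i=p(X_i)Y_i$, and $\hat\alpha$ when $z_i=m(X_i,p)$. For observation $i$ in fold $\ell$, take $\hat\gamma_{(i)}$ from fold $\ell+1$ and $\hat\alpha_{(i)}$ from fold $\ell+2$, counting modulo 3. Define

$$\hat\theta=\frac1n\sum_{i=1}^n\Big[m(X_i,\hat\gamma_{(i)})+\hat\alpha_{(i)}(X_i)\{Y_i-\hat\gamma_{(i)}(X_i)\}\Big].\tag{5.2}$$

This is a weighted mean of the outcomes, with weights that depend only on the regressors.

**Theorem 5.1.** *Under Assumption U, for a constant $C$ depending only on $B$,*

$$\{\mathbb E(\hat\theta-\mathbb E_n\psi)^2\}^{1/2}\le C\Big(r_\alpha r_\gamma+\frac{r_\alpha+r_\gamma}{\sqrt n}+\frac{\sqrt k}n\Big).$$

The three way split is due to Newey and Robins (2018). The recursion (5.1) is averaged stochastic approximation (Polyak and Juditsky, 1992; Jain et al., 2018). It avoids inverting a sample Gram matrix, which is the source of the additional remainder terms of least squares first steps. The higher order estimators of Liu et al. (2017) remove the same bias with $U$-statistics, and are already efficient under essentially (1.2). The purpose of Theorem 5.1 is to give an explicit remainder bound that matches our lower bound.

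### 5.2 Attainability of semiparametric efficiency

We return to Example 2.1.

**Assumption S.** The sets $\Theta_1\subseteq\Theta_2\subseteq\cdots$ consist of bounded functions, contain $0$, and are closed under multiplication by numbers in $[0,1]$. For some $\kappa\in(0,1]$ and all large $k$, $\Theta_k$ contains at least $e^{\kappa k}$ functions that are bounded by 1 and at pairwise $L^2(\mu)$ distance at least $\kappa$.

The sets need not be linear. Wavelet spaces on a cube with uniform $\mu$ satisfy the assumption, by the Varshamov–Gilbert lemma.

Let $r_\gamma(k)$ and $r_\alpha(k)$ be any nonincreasing sequences in $(0,1]$. Define

$$\mathcal C(r)=\Big\{f:\ \sup_x|f(x)|\le1,\ \ \inf_{g\in\Theta_k}\sup_x|f(x)-g(x)|\le r(k)\ \text{for all }k\Big\},$$

and take $\Gamma=\mathcal C(r_\gamma)$ and $\mathcal A=3+\mathcal C(r_\alpha)$. Let $k_n$ be the smallest $k$ such that

$$r_\alpha(k)r_\gamma(k)+\frac{r_\alpha(k)+r_\gamma(k)}{\sqrt n}\le\frac{\sqrt k}n.\tag{5.3}$$

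**Theorem 5.2.** *Let Assumption S hold.*

*(i) $\mathrm{Rem}_n(\Gamma,\mathcal A)\gtrsim\sqrt{k_n}/n$. Hence uniform efficiency implies (1.2) with $k=k_n$.*

*(ii) Suppose that for large $k$ the set $\Theta_k$ is a $k$ dimensional linear space containing the constants. Suppose its $L^2(\mu)$ orthonormal basis satisfies $\xi_{k_n}^2\log n=o(n)$. Then*

$$\mathrm{Rem}_n(\Gamma,\mathcal A)\asymp\sqrt{k_n}/n,$$

*and (5.2) attains this order. This remains true when the errors are arbitrary with conditional variance at most 1, and the covariate law of the treated has an unknown $\mu$-density in $[1/2,2]$.*

For example, let $\xi_k^2\lesssim k$, $r_\gamma(k)\asymp k^{-\eta_\gamma}$ and $r_\alpha(k)\asymp k^{-\eta_\alpha}$. Put $\eta=\eta_\gamma+\eta_\alpha$ and $\eta_0=\min(\eta_\gamma,\eta_\alpha)>0$. If $\eta>1/2$, then

$$\mathrm{Rem}_n\asymp n^{-2\eta/(2\eta+1)}+n^{-1/2-\eta_0/(2\eta_0+1)}.$$

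If $\eta\le1/2$, including the boundary case, no estimator is uniformly efficient. So the benchmark (1.1) of Newey and Robins (2018) cannot be improved by any estimator, and the conditions (1.2) highlighted by Qiu (2020) cannot be weakened. Both statements concern uniform performance. Efficiency at each fixed distribution can hold under weaker conditions.

## A Basic lemmas

Write $\mathrm{KL}$ for Kullback–Leibler divergence. We use two standard facts. For probability measures $Q,Q_*$ and an event $D$, the data processing inequality gives

$$Q(D)\log\frac1{Q_*(D)}\le\mathrm{KL}(Q\|Q_*)+\log2.\tag{A.1}$$

Next, let $J$ be uniform on $M\ge2$ values, and let the data have law $P_J$, where $\mathrm{KL}(P_j\|P_*)\le I$ for all $j$. Fano's inequality says that every decoder $\hat J$, possibly randomized, satisfies

$$\mathbb P\{\hat J=J\}\le\frac{I+\log2}{\log M}.\tag{A.2}$$

The first lemma is the main step of the paper.

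**Lemma A.1.** *Suppose $\mathrm{KL}(P_j\|P_*)\le I_1$ for $j=1,\dots,M$, and $\mathrm{KL}(Q_\omega\|Q_*)\le I_2$ for all $\omega$ in some index set. Let $\tau(j,\omega)$ be real numbers, let $\delta>0$, and let $f(u,v)$ be a measurable real function. Assume:*

*(a) $(P_j\otimes Q_\omega)\{|f-\tau(j,\omega)|>\delta\}\le1/16$ for all $j$ and $\omega$;*

*(b) for each $j\ne l$ there is $\omega$ with $|\tau(j,\omega)-\tau(l,\omega)|>2\delta$.*

*Then $\log M\le128(1+I_1)(1+I_2)$.*

*Proof.* For each $j$ and $v$, define the interquartile interval

$$K_j(v)=\big\{t:\ P_j\{f(U,v)\le t\}\ge\tfrac14,\ \ P_j\{f(U,v)\ge t\}\ge\tfrac14\big\}.$$

It is a nonempty closed interval. Under $P_j$, the variable $f(U,v)$ falls strictly below it with probability at most $1/4$, and strictly above it with probability at most $1/4$.

Let $h$ be the smallest odd integer with $h\ge64I_2+80\log2$. Then $h\le64(1+I_2)$. Given independent draws $U_1,\dots,U_h$, let $\hat f(v)$ be the median of $f(U_1,v),\dots,f(U_h,v)$. Put

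$$D_j=\{v:\hat f(v)\notin K_j(v)\}.$$

Call $j$ *accepted* if $Q_*(D_j)\le4e^{-h/8}$. Acceptance depends only on $U_1,\dots,U_h$.

*Step 1: the true index is accepted with probability at least $1/2$.* Let the draws have law $P_j$. For fixed $v$, the median leaves $K_j(v)$ only if more than half of the values fall on one side of it. By Hoeffding's inequality this has probability at most $2e^{-h/8}$. Fubini's theorem gives $\mathbb E\,Q_*(D_j)\le2e^{-h/8}$, and Markov's inequality proves the claim.

*Step 2: at most one index is accepted.* Suppose $j\ne l$ are both accepted, and take $\omega$ from (b). By (A.1),

$$Q_\omega(D_j)\le\frac{I_2+\log2}{h/8-\log4}\le\frac18,$$

and the same holds for $D_l$. Define

$$E_j=\big\{v:\ P_j\{|f(U,v)-\tau(j,\omega)|>\delta\}\ge\tfrac14\big\},$$

and define $E_l$ likewise. By (a) and Markov's inequality, each has $Q_\omega$ probability at most $1/4$. For $v\notin E_j$, the definition of $K_j(v)$ shows that all its points are within $\delta$ of $\tau(j,\omega)$.

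The union of $D_j,D_l,E_j,E_l$ has $Q_\omega$ probability at most $3/4$, so some $v$ lies outside it. For this $v$, the number $\hat f(v)$ is within $\delta$ of both $\tau(j,\omega)$ and $\tau(l,\omega)$. This contradicts (b).

*Step 3: conclusion.* The decoder that outputs the accepted index is correct with probability at least $1/2$. The $h$ draws have divergence at most $hI_1$ from $P_*^{\otimes h}$. By (A.2),

$$\log M\le2hI_1+2\log2\le128(1+I_1)(1+I_2).\qquad\square$$

**Lemma A.2.** *Under N(1) and N(2), a sample of size $n$ from $\mathbb P_{\gamma,\omega}$ is a fixed function of independent variables $U\sim P_\gamma$ and $V\sim Q_\omega$, where*

$$\mathrm{KL}(P_\gamma\|P_{\gamma_*})\le n\rho^2,\qquad \mathrm{KL}(Q_\omega\|Q_{\omega_*})\le B^2ns^2.$$

*Proof.* Let $U$ consist of $n$ independent pairs $(X_i^1,Y_i^1)$, with $X_i^1\sim\mu$ and $Y_i^1|X_i^1\sim N(\gamma(X_i^1),1)$. Let $V$ consist of $n$ independent records. Record $i$ is "$T_i=1$" with probability $1/Z_\omega$. It is "$T_i=0$ with covariate in $dx$" with probability $(\omega(x)-1)\mu(dx)/Z_\omega$.

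Take observation $i$ to be $(X_i^1,1,Y_i^1)$ in the first case and $(x,0,0)$ in the second. These observations are independent with law $\mathbb P_{\gamma,\omega}$. The first divergence equals $n\|\gamma-\gamma_*\|^2/2$.

For one record, let $\ell=1$ if $T=1$, and $\ell=(\omega-1)/(\omega_*-1)$ otherwise. Its likelihood ratio is $\ell Z_{\omega_*}/Z_\omega$. Its chi-square divergence, which dominates KL, is therefore

$$\frac{Z_{\omega_*}^2}{Z_\omega^2}\mathrm{Var}_{\omega_*}(\ell)\le\frac{Z_{\omega_*}^2}{Z_\omega^2}\mathbb E_{\omega_*}(\ell-1)^2=\frac{Z_{\omega_*}}{Z_\omega^2}\int\frac{(\omega-\omega_*)^2}{\omega_*-1}\,d\mu\le B^2s^2.\qquad\square$$

## B Technical results for Section 3

**Proof of Theorem 3.1**

*Step 1.* Fix $g,w\in L^2(\mu)$ and set $\tau(\gamma,\omega)=\langle\gamma-g,\omega-w\rangle/Z_\omega$. We claim that no statistic estimates $\tau$ with root mean square error at most $a/(16B)$ on all of $\Gamma\times\mathcal A$.

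For $j\ne l$ there are $\omega,\omega'\in\mathcal A$ with $|\langle\gamma_j-\gamma_l,\omega-\omega'\rangle|>a$. One of the two, say $\omega$, then satisfies $|\langle\gamma_j-\gamma_l,\omega-w\rangle|>a/2$. Hence

$$|\tau(\gamma_j,\omega)-\tau(\gamma_l,\omega)|>\frac a{2B}.$$

This is condition (b) of Lemma A.1 with $\delta=a/(4B)$. A statistic with root mean square error at most $\delta/4$ would satisfy condition (a), by Chebyshev's inequality. Lemmas A.1 and A.2 would then contradict (3.1). This proves the claim. Taking $g=w=0$ gives the bound on $\mathrm{Err}_n$.

*Step 2.* Let $\psi_*=\gamma_*(X)+T\omega_*(X)\{Y-\gamma_*(X)\}$, which is a known function of the data. Under $\mathbb P_{\gamma,\omega}$,

$$\psi-\psi_*=(\gamma-\gamma_*)(1-T\omega_*)+T(\omega-\omega_*)(Y-\gamma).$$

Its mean is $\langle\gamma-\gamma_*,\omega-\omega_*\rangle/Z_\omega$, which is $\tau(\gamma,\omega)$ for $g=\gamma_*$ and $w=\omega_*$. The two terms are orthogonal. By N(3), the law of $X$ is at most $B\mu$ and $|1-T\omega_*|\le B$. Therefore

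$$\mathbb E(\psi-\psi_*)^2\le B^3\rho^2+s^2\le B^4(\rho+s)^2.$$

Suppose $\hat\theta$ has root mean square remainder at most $R$ throughout the model. Since

$$\hat\theta-\mathbb E_n\psi_*=(\hat\theta-\mathbb E_n\psi)+\mathbb E_n(\psi-\psi_*),$$

the statistic on the left estimates $\tau$ with root mean square error at most $R+B^2(\rho+s)/\sqrt n$. Step 1 completes the proof. $\square$

**Proof of Proposition 3.1**

Let $\hat\theta$ have root mean square remainder at most $R$, and use the representation in Lemma A.2.

(i) Fix $\omega\in\mathcal A$. The covariate law $\mu_0$ of the untreated has $\mu$-density $(\omega-1)/(Z_\omega-1)\in[B^{-2},B^2]$. So the $\mu_0$-means of the functions $\gamma_j-\gamma_*$ lie in $[-B\rho,B\rho]$. By the pigeonhole principle, at least $M/(1+4B^2/\kappa)$ of them have means within $\kappa\rho/(2B)$ of one another. Keep only these. For any two of them,

$$\mathrm{Var}_{\mu_0}(\gamma_j-\gamma_l)\ge\frac{3\kappa^2\rho^2}{4B^2}.$$

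Draw $J$ uniformly from this family and $U\sim P_{\gamma_J}$. Draw $J'$ from the posterior of $J$ given $U$, conditionally independently of $J$. Draw $V\sim Q_\omega$ independently. If $C$ is large enough, (A.2) gives $\mathbb P\{J\ne J'\}\ge1/2$.

Write $\psi_j$ for $\psi$ at index $j$. The triples $(J,U,V)$ and $(J',U,V)$ have the same law, so the triangle inequality gives

$$\mathbb E\{\mathbb E_n(\psi_J-\psi_{J'})\}^2\le4R^2.\tag{B.1}$$

Condition on $J,J',U$ and $T_1,\dots,T_n$. The $n_0$ untreated covariates are still independent draws from $\mu_0$. The conditional variance of $\mathbb E_n(\psi_J-\psi_{J'})$ is thus $n_0\mathrm{Var}_{\mu_0}(\gamma_J-\gamma_{J'})/n^2$. The count $n_0$ is independent of $(J,J')$ and has mean at least $n/(B+1)$. Hence

$$4R^2\ge\frac{3\kappa^2\rho^2}{8B^2(B+1)n}.$$

(ii) Fix $\gamma\in\Gamma$. Draw $J$ uniformly, draw $V\sim Q_{\omega_J}$, and draw $J'$ from the posterior given $V$. Draw $U$ independently. As before, $\mathbb P\{J\ne J'\}\ge1/2$ and (B.1) holds.

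Now $\psi_J-\psi_{J'}=T(\omega_J-\omega_{J'})(Y-\gamma)$. Given $(J,J',V)$, its sample mean has second moment $n_1\|\omega_J-\omega_{J'}\|^2/n^2$, where $n_1=\sum_iT_i$. Given $J$, the count $n_1$ has mean at least $n/B$ and standard deviation at most $\sqrt n/2$. Therefore

$$\mathbb E[n_1\mathbf 1\{J\ne J'\}]\ge\frac n{2B}-\frac{\sqrt n}2\ge\frac n{4B},$$

and $4R^2\ge\kappa^2s^2/(4Bn)$. $\square$

## C Technical results for Section 4

Both proofs use the same counting argument. Cover $\mathcal F$ by $N_2(\rho)$ balls of $L^2(\mu)$ radius $\rho$. Within one ball, a maximal family with pairwise distances exceeding $\varepsilon$ is an $\varepsilon$-cover. So an upper bound on the size of all such families bounds the covering number at scale $\varepsilon$.

**Proof of Corollary 4.1**

On $[-1,1]$, the map $t\mapsto1+\exp(-t)$ takes values in $[5/4,4]$ and has slope between $-3$ and $-1/3$. Write $\omega_f=1+\exp(-f)$. Then

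$$\|\omega_f-\omega_{f'}\|\le3\|f-f'\|,\qquad |\langle f-f',\omega_f-\omega_{f'}\rangle|\ge\tfrac13\|f-f'\|^2.$$

Apply Theorem 3.1 to each ball and its image, with $B=4$, $s=3\rho$ and $a=\varepsilon^2/3$. We obtain absolute constants $c,C>0$ such that

$$\mathrm{Rem}_n+\frac\rho{\sqrt n}\le c\varepsilon^2\quad\Longrightarrow\quad\log N_2(\varepsilon)\le\log N_2(\rho)+C(1+n\rho^2)^2.\tag{C.1}$$

(i) For $\varepsilon\le2$, take $\rho=2\varepsilon$ and $n=\lceil K\varepsilon^{-(4+q)/2}\rceil$. Then $n^{-4/(4+q)}\le K^{-4/(4+q)}\varepsilon^2$ and $\rho/\sqrt n\le2K^{-1/2}\varepsilon^{2+q/4}$. For a large constant $K$ the premise of (C.1) holds, so

$$\log N_2(\varepsilon)\le\log N_2(2\varepsilon)+C'(1+K^2\varepsilon^{-q}),\tag{C.2}$$

with $C'$ absolute. Since $N_2(2)=1$, summing over dyadic scales gives $\log N_2(\varepsilon)=O(\varepsilon^{-q})$.

Under the $o$ hypothesis, (C.2) holds for every fixed $K>0$ once $\varepsilon$ is small. The coarser scales contribute a finite amount by the $O$ case. Summing and then letting $K\to0$ gives $o(\varepsilon^{-q})$.

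(ii) Choose $K$ so large that $\log N_2(\varepsilon)-\log N_2(K\varepsilon)\ge c_1\varepsilon^{-q}$ for some $c_1>0$ and all small $\varepsilon$. Take $\rho=K\varepsilon$ and $\varepsilon=c_2n^{-2/(4+q)}$. Then $n\varepsilon^2\to\infty$ and $n^2\varepsilon^4=c_2^{4+q}\varepsilon^{-q}$. For small $c_2$ and large $n$, the conclusion of (C.1) is false. Hence

$$\mathrm{Rem}_n>c\varepsilon^2-K\varepsilon/\sqrt n\gtrsim\varepsilon^2.$$

Finally, $\psi$ has uniformly bounded variance in this model. So $\mathrm{Err}_n=O(n^{-1/2})$ implies $\mathrm{Rem}_n=O(n^{-1/2})$, and the last statement is (i) with $q=4$. $\square$

**Proof of Corollary 4.2**

For $f\ne0$, the weights $2+sf_+/\|f\|$ and $2+sf_-/\|f\|$ show that $\|f\|_{\mathcal A_2}\ge s\|f\|$. The weights $2+s\mathbf 1\{f>0\}$ and $2+s\mathbf 1\{f<0\}$ show that $\|f\|_{\mathcal A_\infty}\ge s\|f\|_1$.

Apply the first part of Theorem 3.1 to each ball, with $\omega_*=2$, $B=3$ and $a=s\varepsilon$. For an absolute constant $C$,

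$$\mathrm{Err}_n(\mathcal F,\mathcal A_2)<\frac{s\varepsilon}{48}\quad\Longrightarrow\quad\log N_2(\varepsilon)\le\log N_2(\rho)+Cn(1+n\rho^2),\tag{C.3}$$

$$\mathrm{Err}_n(\mathcal F,\mathcal A_\infty)<\frac{s\varepsilon}{48}\quad\Longrightarrow\quad\log N_1(\varepsilon)\le\log N_2(\rho)+Cn(1+n\rho^2).\tag{C.4}$$

For (i), take $\rho=2\varepsilon$ and $n=\lceil K\varepsilon^{-2}\rceil$ in (C.3), with $K$ large. Then sum over dyadic scales. For (ii), take $\rho=2$ and $n$ large in (C.4).

For (iii), choose $K$ so that $\log N_1(\varepsilon)-\log N_2(K\varepsilon)\ge c_1\varepsilon^{-q}$ for small $\varepsilon$. Take $\rho=K\varepsilon$ and $\varepsilon=c_2n^{-2/(2+q)}$. Since $q\ge2$,

$$n(1+n\rho^2)\le(1+K^2c_2^2)\,c_2^q\,\varepsilon^{-q}.$$

For small $c_2$ the conclusion of (C.4) is false, so $\mathrm{Err}_n\ge s\varepsilon/48$. $\square$

## D Technical results for Section 5

In Lemma D.1 and the proof of Theorem 5.1, $C$ depends only on $B$, and we abbreviate $\xi=\xi_k$ and $p=p(X)$. U(2) gives $\xi^2\ge1/B$. With U(4), this gives $b\ge4$, $Lb\ge n/12$ and $\xi^2\le b\le n$.

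For a positive semidefinite $k\times k$ matrix $D$, write $D\sqsubseteq(a,t)$ if $D\preceq aI+A$ for some positive semidefinite $A$ with trace at most $t$. Such bounds add. If $D\sqsubseteq(a,t)$ and $\tilde D\sqsubseteq(\tilde a,\tilde t)$, the definition and U(2) give

$$HDH'\sqsubseteq\|H\|_{\rm op}^2\,(a,t),\qquad \mathbb E[pp'\,(p'Dp)]\sqsubseteq B\xi^2\,(a,t),\tag{D.1}$$

$$\mathrm{tr}(D\tilde D)\le ka\tilde a+a\tilde t+\tilde at+t\tilde t.\tag{D.2}$$

Also, $D\sqsubseteq(a,t_1+t_2)$ implies $D\sqsubseteq(a+t_2,t_1)$, by splitting $A$ proportionally.

**Lemma D.1.** *Let Assumption U hold. Let $(f_0,r,z)$ be either $(\gamma_0,r_\gamma,pY)$ or $(\alpha_0,r_\alpha,m(X,p))$, and put $c_*=G^{-1}\mathbb E[pf_0]$. Then (5.1) satisfies*

$$\mathbb E[(\hat c-c_*)(\hat c-c_*)']\sqsubseteq\frac Cn\,(1,\xi^2r^2).$$

*Proof.* In both cases $\mathbb Ez=Gc_*$. The projection error $u=f_0-p'c_*$ has $\mathbb Eu^2\le r^2$, and $|c_*|^2\le B^3$.

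Write $z-pp'c_*=(z-pf_0)+pu$. By U(1) and U(2), the second moment matrix of $z-pf_0$ is at most $CI$. That of $pu$ has trace at most $\xi^2r^2$. So the second moment matrix $\Sigma$ of $z-pp'c_*$ satisfies $\Sigma\sqsubseteq C(1,\xi^2r^2)$.

Put $d_j=c_j-c_*$, $D_j=\mathbb E[d_jd_j']$ and $H=I-G/B$. Then $\|H\|_{\rm op}\le1-B^{-2}$ and

$$d_j=Hd_{j-1}+\zeta_j/B.$$

Here $\zeta_j$ is the block average of $z-pp'c_{j-1}$ minus its mean given the earlier blocks. The $\zeta_j$ are martingale differences, so

$$D_j=HD_{j-1}H+B^{-2}\mathbb E[\zeta_j\zeta_j'],\qquad \mathbb E[\zeta_j\zeta_j']\preceq\frac2b\Big(\Sigma+\mathbb E[pp'(p'D_{j-1}p)]\Big).\tag{D.3}$$

Let $\lambda=1-1/(2B^2)$. By U(4), $\|H\|_{\rm op}^2+2\xi^2/(Bb)\le\lambda$. Hence (D.1) and (D.3) show that $D_{j-1}\sqsubseteq(a,t)$ implies

$$D_j\sqsubseteq\lambda(a,t)+\frac Cb(1,\xi^2r^2).$$

We have $D_0\sqsubseteq(0,B^3)$ and $\lambda^L\le1/n$. For $j\ge L$, the contribution of $D_0$ has trace at most $B^3/n$ and can be moved to the first coordinate. Using (D.3) and $\xi^2\le b$ once more, we get for all $j\ge L$

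$$D_j\sqsubseteq\frac Cb(1,\xi^2r^2),\qquad \mathbb E[\zeta_{j+1}\zeta_{j+1}']\sqsubseteq\frac Cb(1,\xi^2r^2).$$

Finally,

$$L(\hat c-c_*)=\Big(\sum_{l=1}^LH^l\Big)d_L+\frac1B\sum_{j=L+1}^{2L}\Big(\sum_{l=0}^{2L-j}H^l\Big)\zeta_j.$$

The cross moments of these $L+1$ terms vanish, and each sum of powers of $H$ has norm at most $B^2$. So the second moment matrix of $\hat c-c_*$ is $\sqsubseteq C(Lb)^{-1}(1,\xi^2r^2)$. $\square$

**Proof of Theorem 5.1**

The remainder is a weighted average of the remainders on the three folds, so it suffices to treat one fold. Let $d_\gamma,d_\alpha$ be the coefficient errors in Lemma D.1, and let $u_\gamma,u_\alpha$ be the projection errors. Put

$$\Delta_\gamma=\hat\gamma-\gamma_0=p'd_\gamma-u_\gamma,\qquad \Delta_\alpha=\hat\alpha-\alpha_0=p'd_\alpha-u_\alpha.$$

These functions are independent of each other and of the fold. The remainder is the fold average of

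$$W=m(X,\Delta_\gamma)-\alpha_0\Delta_\gamma+\Delta_\alpha e-\Delta_\alpha\Delta_\gamma.$$

*Step 1: conditional mean.* Projection errors are orthogonal to $p$. So, given the other folds, $W$ has mean $-d_\alpha'Gd_\gamma-\mathbb E[u_\alpha u_\gamma]$. The last term is at most $r_\alpha r_\gamma$ in absolute value. By independence, Lemma D.1, (D.1) and (D.2),

$$\mathbb E(d_\alpha'Gd_\gamma)^2\le\frac C{n^2}\big(k+\xi^2r_\alpha^2+\xi^2r_\gamma^2+\xi^4r_\alpha^2r_\gamma^2\big).$$

Since $\xi^2\le n$, this is at most a constant times the square of (1.1).

*Step 2: conditional variance.* Let $f_k$ be the approximation to $f_0$ in U(3). The function $f_k-p'c_*$ is the projection of $f_k-f_0$, so its coefficient vector has norm at most $\sqrt B\,r$. It follows that $\sup|u|\le2B+\sqrt B\,\xi r$.

Together with Lemma D.1, this gives for either error $\Delta$ and each fixed $x$

$$\mathbb E\,\Delta(x)^2\le\frac{C|p(x)|^2}n+v(x),$$

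where $v\ge0$, $\mathbb E\,v(X)\le Cr^2$ and $\sup v\le C(1+\xi^2r^2)$. Indeed, one may take $v=2u^2+2p'Ap$ with $\mathrm{tr}A\le C\xi^2r^2/n$.

We also have $\mathbb E|p|^2\le Bk$ and $|p|^2\le n$. Independence of the two errors now yields

$$\mathbb E\,\Delta(X)^2\le C\Big(\frac kn+r^2\Big),\qquad \mathbb E[\Delta_\alpha(X)^2\Delta_\gamma(X)^2]\le C\Big(\frac kn+r_\alpha^2+r_\gamma^2+\xi^2r_\alpha^2r_\gamma^2\Big).$$

By U(1), $\mathbb EW^2$ obeys the second bound too. The expected conditional variance of the fold average is at most $C\,\mathbb EW^2/n$. This is again at most a constant times the square of (1.1). $\square$

**Proof of Theorem 5.2**

(i) Let $k$ and $n$ be large, let $S_k$ be the family in Assumption S, and write $r_\gamma=r_\gamma(k)$ and $r_\alpha=r_\alpha(k)$.

If $\rho\le r_\gamma$, then $\rho S_k\subseteq\Gamma$. This is because its members lie in $\Theta_j$ for $j\ge k$, and are within $r_\gamma(j)$ of zero for $j<k$. Likewise $3+sS_k\subseteq\mathcal A$ if $s\le r_\alpha$. These subclasses satisfy Assumption N with $\gamma_*=0$, $\omega_*=3$ and $B=4$.

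Put $t=c_1\sqrt{k/n}$, where $c_1>0$ is a small constant depending on $\kappa$. Proposition 3.1 gives

$$\mathrm{Rem}_n\gtrsim\frac{\min(r_\gamma,t)+\min(r_\alpha,t)}{\sqrt n}.\tag{D.4}$$

If $\max(r_\gamma,r_\alpha)\ge t$, this shows $\mathrm{Rem}_n\gtrsim\sqrt k/n$.

Otherwise take $\rho=r_\gamma$ and $s=\min\{r_\alpha,\,c_1\sqrt k/(nr_\gamma)\}$. Each of $n\rho^2$, $ns^2$ and $n^2\rho^2s^2$ is then at most $c_1^2k$. So (3.1) holds for small $c_1$ and large $k$. For distinct $u,u'\in S_k$ we have $\langle\rho(u-u'),s(u-u')\rangle\ge\kappa^2\rho s$. Theorem 3.1 with $a=\kappa^2\rho s/2$ gives

$$\frac{\kappa^2\rho s}{128}\le\mathrm{Rem}_n+\frac{16(\rho+s)}{\sqrt n}\lesssim\mathrm{Rem}_n,$$

where the last step uses (D.4). In both cases,

$$\mathrm{Rem}_n\gtrsim\min\Big\{r_\alpha r_\gamma+\frac{r_\alpha+r_\gamma}{\sqrt n},\ \frac{\sqrt k}n\Big\}.$$

The sequences are positive, so $k_n\to\infty$. At $k=k_n-1$ the minimum equals $\sqrt k/n$, which proves the bound. If $\mathrm{Rem}_n=o(n^{-1/2})$, then $k_n=o(n)$, and multiplying (5.3) by $\sqrt n$ gives (1.2).

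(ii) Let $p$ be the orthonormal basis of $\Theta_{k_n}$. Apply Theorem 5.1 with regressors $(X,T)$, basis $Tp(X)$, and $m((x,t),f)=f(x,1)$.

In the larger model, $2\le\omega\le4$ gives $\mathbb E[m^2]\le4\,\mathbb E[f^2]$. The eigenvalues of $G$ lie in $[1/8,1]$. The best uniform approximations to $\gamma$ and $\omega$ are bounded by 2 and 5. So Assumption U holds with $B=8$ for large $n$. By (5.3), the remainder of (5.2) is $O(\sqrt{k_n}/n)$. Part (i) gives the matching lower bound in both models. $\square$
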